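# A Short Proof of the Maximum Principle for Nonconvex Lipschitz Differential Inclusions with Endpoint Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a direct proof of Zhu's controllability–extremality alternative for integrably bounded nonconvex differential inclusions that are measurable in time and Lipschitzian in the state. The endpoint map is locally Lipschitzian, its derivate container is arbitrary, and the endpoint multiplier is nonzero. The proof rests on an elementary selection lemma, proved here, and one application of Schauder's theorem. It uses no relaxation theorem, open covering theorem or earlier maximum principle.

## 1 Introduction

Let $\mathcal P$ denote the problem

$$
\begin{aligned}
\text{minimize}\quad & g_0(x(1))\\
\text{subject to}\quad & \dot x(t)\in F(t,x(t))\quad\text{a.e. in }[0,1],\\
& x(0)=x_0,\qquad g_1(x(1))=0.
\end{aligned}
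$$

Here $g=(g_0,g_1)$ is locally Lipschitzian, while $F$ is closed-valued, integrably bounded, measurable in $t$ and Lipschitzian in $x$. The values of $F$ need not be convex. Zhu [12, Theorem 3.1] proved the following alternative for a trajectory $\bar x$ of $F$. Either $g(\bar x(1))$ is interior to the set of attainable values $g(x(1))$, or $\bar x$ satisfies the maximum principle for every Lipschitz parametrization of the convex hull of $F$. A solution of $\mathcal P$ always falls under the second case. Our purpose is to give a short proof of this theorem. Nontriviality in the maximum principle means here that the endpoint multiplier is nonzero; Example 4.1 shows that the adjoint arc may be forced to vanish.

The proof in [12] combines two substantial results. The continuous relaxation theorem of Fryszkowski and Rzeżuchowski [5] shows that the controls generating trajectories of $F$ are abundant among the relaxed controls. A modification of Warga's controllability theorem, which depends on a nonsmooth open covering theorem (see [11]), then supplies the multipliers. Tuan [10] independently obtained a closely related result. Kaskosz [6] later derived a maximum principle for nonconvex inclusions from a general theorem on abundant subsets of generalized control systems.

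Our argument replaces both results. A linear function has the same maximum on $F(t,x)$ as on its convex hull, so we construct a continuous rule that picks a velocity in $F$ almost maximizing a given linear function. We use this rule twice. Applied to adjoint arcs, it produces a variation of $\bar x$ of size $\varepsilon$. Applied to the difference between the varied arc and the state, it makes a trajectory of $F$ follow that arc to within $O(\varepsilon^2)$. Schauder's theorem finds the trajectory, the adjoint arcs and the multiplier simultaneously, with the multiplier pointing toward an unattainable value within $\varepsilon^2$ of $g(\bar x(1))$. By the mean value theorem, one of the adjoint arcs then satisfies the maximum condition up to $O(\varepsilon)$.

The individual devices are known. The selection lemma uses the interval construction of Antosiewicz and Cellina [2] and Filippov's successive nearest points [4]. Following an arc by maximizing along the error is the extremal aiming of Krasovskii and Subbotin [9]. The use of a fixed point on paths to estimate a derivative in many directions at once follows Clarke and Ledyaev [3]. Freezing a secant linearization inside a Schauder argument is customary in controllability theory, and the projection that determines the multiplier comes from variational inequalities [8]. The formulation by Lipschitz selections goes back to Kaskosz and Łojasiewicz [7]; see also [12, Section 6]. The contribution of this paper is the combination of these devices into a direct proof.

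Section 2 fixes the terminology. Section 3 contains the theorem, its corollaries and the proof. Section 4 gives an example and comments.

## 2 Preliminaries

We write $|\cdot|$ for Euclidean and operator norms, $C$ for $C([0,1],\mathbb R^n)$ with the supremum norm $\|\cdot\|$, and $\operatorname{co}$ for the convex hull. We use Gronwall's inequality, the Arzelà–Ascoli theorem and the following classical facts.

- A continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point (Schauder).
- A sequence dominated by an integrable function has a weakly convergent subsequence in $L^1$ (Dunford–Pettis).
- Closed convex subsets of $L^1$ are weakly closed (Mazur).

### 2.1 Multifunctions and Parametrizations

Let $V\subset\mathbb R^n$ be open. Throughout, $F:[0,1]\times V\to2^{\mathbb R^n}$ has nonempty closed values and satisfies, for some integrable function $k$:

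**(H1)** $F(\cdot,x)$ is measurable for each $x$;

**(H2)** $F(t,\cdot)$ is Lipschitzian with constant $k(t)$ for the Hausdorff distance;

**(H3)** $|v|\le k(t)$ for all $x\in V$ and $v\in F(t,x)$.

These are the hypotheses of [12], after taking the larger of the two bounds used there and changing the data on a null set of times. The sets $F(t,x)$ and $\operatorname{co}F(t,x)$ are compact. The Hamiltonian

$$H(t,x,p)=\max_{v\in F(t,x)}\langle p,v\rangle=\max_{v\in \operatorname{co}F(t,x)}\langle p,v\rangle$$

has Lipschitz constant $k(t)|p|$ in $x$ and $k(t)$ in $p$.

A *Lipschitz selection* of $\operatorname{co}F$ is a function $r(t,x)\in\operatorname{co}F(t,x)$ that is measurable in $t$ and Lipschitzian in $x$ with an integrable constant. A *Lipschitz parametrization* of $\operatorname{co}F$ consists of a compact metric space $U$ and a function $f$ with $f(t,x,U)=\operatorname{co}F(t,x)$. The function $f$ is required to be measurable in $t$, continuous in $(x,u)$, and Lipschitzian in $x$ with an integrable constant independent of $u$.

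If $x(\cdot)$ is measurable, so is $F(\cdot,x(\cdot))$. We also use the measurable maximum theorem [1, Theorem 18.19]: if $\Gamma$ is a measurable multifunction with nonempty compact values, and $\varphi(t,v)$ is measurable in $t$ and continuous in $v$, then the maximizers of $\varphi(t,\cdot)$ on $\Gamma(t)$ form a multifunction of the same kind. Applying it once more for each coordinate shows that the lexicographically first maximizer is measurable in $t$.

### 2.2 Differential Inclusions

Fix $x_0\in V$. The set $S_F$ consists of the absolutely continuous $x:[0,1]\to V$ with $x(0)=x_0$ and $\dot x(t)\in F(t,x(t))$ a.e. A *trajectory* of a Lipschitz selection $r$ is defined in the same way by the equation $\dot x(t)=r(t,x(t))$.

### 2.3 Generalized Derivatives

For a locally Lipschitzian map $\phi$, Clarke's generalized Jacobian is

$$\partial\phi(a)=\bigcap_{\alpha>0}\partial^\alpha\phi(a),\qquad 
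\partial^\alpha\phi(a)=\overline{\operatorname{co}}\{\phi'(\xi):|\xi-a|\le\alpha,\ \phi'(\xi)\text{ exists}\}.$$

A subscript $x$ indicates that the other variables are held fixed.

A *derivate container* [11] for a locally Lipschitzian map $g$ is a bounded family of nonempty closed sets of matrices $\Lambda^\alpha g(a)$, increasing with $\alpha>0$, with the following property. On each compact set $Q$, the map $g$ is the uniform limit of maps $g^i$ that are $C^1$ on a neighborhood of $Q$, and for each $\alpha>0$ there are $i^*$ and $\delta^*>0$ such that

$$Dg^i(\xi)\in\Lambda^\alpha g(a)\qquad\text{whenever } i\ge i^*,\ a\in Q,\ |\xi-a|\le\delta^*.$$

We put $\Lambda g(a)=\bigcap_{\alpha>0}\Lambda^\alpha g(a)$. This set need not be convex. Only the following immediate consequence of the definition is needed.

**(D)** On a sufficiently small closed ball about $a$, the map $g$ is the uniform limit of $C^1$ maps $g^i$ with a common bound $|Dg^i|\le L$. Whenever $a_i\to a$, every cluster point of $Dg^i(a_i)$ belongs to $\Lambda g(a)$.

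### 2.4 Extremality

Let $g:\mathbb R^n\to\mathbb R^m$ be locally Lipschitzian, and fix any derivate container for it.

**Definition 2.4.1.** A trajectory $\bar x$ of a Lipschitz selection $r$ of $\operatorname{co}F$ is *$g$-extremal for $r$* if there are $l\in\mathbb R^m$, $h\in\Lambda g(\bar x(1))$, an integrable matrix function $M$ and an absolutely continuous $p$ such that

1. $|l|=1$;
2. $p(1)=h^\top l$;
3. $\dot p(t)=-M(t)^\top p(t)$ and $M(t)\in\partial_xr(t,\bar x(t))$ a.e.;
4. $\langle p(t),\dot{\bar x}(t)\rangle=H(t,\bar x(t),p(t))$ a.e.

## 3 Main Results

**Theorem 3.1.** *Let $F$ satisfy (H1)–(H3), and let $g:\mathbb R^n\to\mathbb R^m$ be locally Lipschitzian with a given derivate container. Let $\bar x$ be a trajectory of a Lipschitz selection $r$ of $\operatorname{co}F$. If*

$$g(\bar x(1))\notin\operatorname{int}\{g(x(1)):x\in S_F\},\tag{1}$$

*then $\bar x$ is $g$-extremal for $r$.*

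Before giving the proof we derive Zhu's theorem and the necessary condition for $\mathcal P$. The assumptions on $F$ and $g$ remain in force.

**Corollary 3.1.1** (Zhu [12, Theorem 3.1]). *Let $\bar x\in S_F$ satisfy (1). Let $(f,U)$ be any Lipschitz parametrization of $\operatorname{co}F$, and let $u:[0,1]\to U$ be any measurable function with $\dot{\bar x}(t)=f(t,\bar x(t),u(t))$ a.e. Then there are $l\ne0$, $h\in\Lambda g(\bar x(1))$, an integrable $M$ and an absolutely continuous $p$ such that $p(1)=h^\top l$ and, almost everywhere,*

$$\dot p(t)=-M(t)^\top p(t),\qquad M(t)\in\partial_xf(t,\bar x(t),u(t)),$$

$$\langle p(t),f(t,\bar x(t),u(t))\rangle=\max_{\omega\in U}\langle p(t),f(t,\bar x(t),\omega)\rangle.$$

**Proof.** Apply Theorem 3.1 to $r(t,x)=f(t,x,u(t))$. The last maximum equals $H(t,\bar x(t),p(t))$. $\square$

**Corollary 3.1.2.** *Every solution $\bar x$ of $\mathcal P$ satisfies the conclusion of Corollary 3.1.1 with $g=(g_0,g_1)$.*

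**Proof.** No value $(g_0(\bar x(1))-\alpha,0)$ with $\alpha>0$ is attainable, so (1) holds. $\square$

The following lemma provides the rule for choosing velocities.

**Lemma 3.1.** *Assume (H1)–(H3) with $V=\mathbb R^n$, and let $\delta>0$. There is a continuous map $v:C\times C\to L^1([0,1],\mathbb R^n)$ such that, for every $(x,p)$ and almost every $t$, we have $v(x,p)(t)\in F(t,x(t))$ and*

$$\langle p(t),v(x,p)(t)\rangle\ge H(t,x(t),p(t))-\delta k(t)(1+|p(t)|).\tag{2}$$

**Proof.** Give $C\times C$ the maximum norm, choose a dense sequence $(\zeta_j)_{j\ge1}$ in it, and put $\delta_\nu=2^{-\nu}\delta/4$ for $\nu\ge0$. Given $\zeta=(x,p)$ and $\nu$, divide $[0,1)$ into consecutive, possibly empty, half-open intervals $I_{\nu1},I_{\nu2},\dots$ with lengths proportional to

$$2^{-j}\max\{0,\ \delta_\nu-\|\zeta-\zeta_j\|\},\qquad j=1,2,\dots$$

The sum of these numbers is positive and continuous in $\zeta$, so each endpoint depends continuously on $\zeta$. Set $(x^\nu(t),p^\nu(t))=\zeta_j(t)$ for $t\in I_{\nu j}$. Then $x^\nu(t)$ and $p^\nu(t)$ are within $\delta_\nu$ of $x(t)$ and $p(t)$.

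Let $v^0(t)$ maximize $\langle p^0(t),\cdot\rangle$ on $F(t,x^0(t))$, and let $v^{\nu+1}(t)$ be a point of $F(t,x^{\nu+1}(t))$ nearest to $v^\nu(t)$. Break all ties lexicographically, so that these functions are measurable. By (H2), $|v^{\nu+1}-v^\nu|\le\frac32\delta_\nu k$. Hence $v^\nu$ converges pointwise to a function $v=v(x,p)$ with

$$v(t)\in F(t,x(t)),\qquad |v(t)-v^\nu(t)|\le3\delta_\nu k(t).\tag{3}$$

Inequality (2) follows from the pointwise estimate

$$H(t,x,p)\le\langle p^0,v^0\rangle+\delta_0k(1+|p|)\le\langle p,v\rangle+\delta_0k(2+4|p|).$$

It remains to prove continuity. The vector $v^\nu(t)$ is determined by $t$ and the indices of the intervals containing $t$ at levels $0,\dots,\nu$. Fix $\zeta$, and let $t$ differ from all of the countably many endpoints associated with $\zeta$. These indices, and hence $v^\nu(t)$, do not change under a sufficiently small change of $\zeta$. By dominated convergence, $\zeta\mapsto v^\nu$ is continuous into $L^1$. By (3), these maps converge uniformly to $\zeta\mapsto v$. $\square$

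**Proof of Theorem 3.1.** We first move $\bar x$ to the origin. Choose a closed ball $W$ about $0$ such that $\bar x(t)+W\subset V$ for all $t$ and (D) holds on $\bar x(1)+W$. Let $\pi$ be the nearest point projection onto $W$. Replace $F(t,\xi)$ and $r(t,\xi)$ by

$$F(t,\bar x(t)+\pi\xi)-r(t,\bar x(t)),\qquad r(t,\bar x(t)+\pi\xi)-r(t,\bar x(t)).$$

Replace $g(\xi)$ by $g(\bar x(1)+\xi)-g(\bar x(1))$, and translate the $g^i$ and the container accordingly. Enlarge $k$ so that (H1)–(H3) hold on $\mathbb R^n$ and $k(t)$ is also a Lipschitz constant of $r(t,\cdot)$.

We now have $\bar x=0$, $x_0=0$, $r(t,0)=0$ and $g(0)=0$. Solutions of the new inclusion that stay in $W$ are translates of solutions of the original one. By (1), therefore, $0$ is not interior to

$$E=\{g(x(1)):x\in S_F,\ x([0,1])\subset W\}.$$

Choose positive numbers $\varepsilon_i\to0$ with $|g^i-g|\le\varepsilon_i^2$ on $W$. In Steps 1–3 we fix a large $i$ and write $\varepsilon=\varepsilon_i\le1$. All constants implied by $O(\cdot)$ are independent of $i$. Choose $z\notin E$ with $|z|\le\varepsilon^2$, and take $v$ from Lemma 3.1 with $\delta=\varepsilon^4$.

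Let $\tilde r(t,\cdot)$ be the convolution of $r(t,\cdot)$ with a smooth probability density supported in the ball of radius $\varepsilon^2$ about $0$. Put

$$A(t,\xi)=\int_0^1D_x\tilde r(t,\theta\xi)\,d\theta .$$

This matrix is measurable in $t$ and continuous in $\xi$. It is an average of derivatives of $r(t,\cdot)$, and $A(t,\xi)\xi=\tilde r(t,\xi)-\tilde r(t,0)$. Thus

$$|A(t,\xi)|\le k(t),\qquad |A(t,\xi)\xi-r(t,\xi)|\le2\varepsilon^2k(t),\qquad A(t,\xi)\in\partial_x^{\,|\xi|+\varepsilon^2}r(t,0).\tag{4}$$

*Step 1. The fixed point.* Put $\kappa=\int_0^1k\,dt$ and $c=2\kappa e^\kappa$. For large $i$, the radius of $W$ exceeds $c\varepsilon$. Let $K$ be the set of triples $(x,y,l)$ in which

- $x:[0,1]\to\mathbb R^n$ is absolutely continuous, $x(0)=0$ and $|\dot x|\le k$ a.e.;
- $y:[0,\varepsilon]\to\mathbb R^n$ has Lipschitz constant $c$, and $y(0)=0$;
- $l$ belongs to the closed unit ball $B$ of $\mathbb R^m$.

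The set $K$ is convex, and it is compact for uniform convergence by the Arzelà–Ascoli theorem.

Given $(x,y,l)\in K$, put $M(t)=A(t,x(t))$. For each $s\in[0,\varepsilon]$, define $p_s,d_s\in C$ by the linear equations

$$
\begin{aligned}
\dot p_s&=-M^\top p_s, & p_s(1)&=Dg^i(y(s))^\top l,\\
\dot d_s&=Md_s+v(x,p_s)-r(t,x),\qquad & d_s(0)&=0.
\end{aligned}\tag{5}
$$

Gronwall's inequality gives $\|p_s\|\le Le^\kappa$ and $\|d_s\|\le c$. Set

$$d=\int_0^\varepsilon d_s\,ds,\qquad q=d-x.$$

With $\Pi$ the nearest point projection onto $B$, define

$$x^+(t)=\int_0^tv(x,q)(\tau)\,d\tau,\qquad y^+(s)=\int_0^sd_\sigma(1)\,d\sigma,\qquad l^+=\Pi\big(l+z-g(x(1))\big).$$

Then $(x^+,y^+,l^+)\in K$.

By dominated convergence, $M$ and $r(\cdot,x(\cdot))$ depend continuously on $x$ as elements of $L^1$. The solution of a linear equation depends continuously on its initial or terminal value, and on its coefficient and forcing term in $L^1$. Since $v$ is continuous, $p_s$ and $d_s$ are therefore jointly continuous in $(s,x,y,l)$. Hence the map $(x,y,l)\mapsto(x^+,y^+,l^+)$ is continuous.

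By Schauder's theorem it has a fixed point $(x,y,l)$, which we keep from now on. In particular, $\dot x=v(x,q)\in F(t,x)$ a.e., and $y$ is $C^1$ with $y'(s)=d_s(1)$.

*Step 2. The trajectory $x$ follows $d$.* Let

$$w=(1-\varepsilon)\,r(\cdot,x(\cdot))+\int_0^\varepsilon v(x,p_s)\,ds,$$

where the integrand is a continuous $L^1$-valued function of $s$. Riemann sums exhibit $w$ as an $L^1$ limit of convex combinations of selections of $\operatorname{co}F(t,x(t))$. Thus $w(t)\in\operatorname{co}F(t,x(t))$ a.e., and (2) gives

$$\langle q,w-\dot x\rangle\le H(t,x,q)-\langle q,v(x,q)\rangle\le\varepsilon^4k(1+|q|).$$

Integrating the second equation of (5) in $s$, we obtain $\dot d=Md+w-r(t,x)$. Therefore

$$\dot q=Mq+\big(Mx-r(t,x)\big)+(w-\dot x),\qquad q(0)=0.$$

By (4), it follows that

$$\langle q,\dot q\rangle\le k\big(|q|^2+2\varepsilon^2|q|+\varepsilon^4(1+|q|)\big)\le3k\big(|q|^2+\varepsilon^4\big).$$

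Gronwall's inequality, applied to $|q|^2+\varepsilon^4$, yields $\|q\|\le e^{3\kappa}\varepsilon^2$. Since $\|d\|\le c\varepsilon$ and $d(1)=y(\varepsilon)$, we conclude that

$$\|x\|=O(\varepsilon),\qquad |x(1)-y(\varepsilon)|=O(\varepsilon^2).\tag{6}$$

*Step 3. An approximate maximum condition.* By (6), $x$ stays in $W$ when $i$ is large. Then $g(x(1))\in E$, so $z-g(x(1))\ne0$. The equation $l=\Pi(l+z-g(x(1)))$ now forces $|l|=1$ and makes $z-g(x(1))$ a positive multiple of $l$. In particular,

$$\langle l,g(x(1))\rangle\le\langle l,z\rangle\le\varepsilon^2.$$

Using $|g^i-g|\le\varepsilon^2$ on $W$, together with $g(0)=0$ and (6), we get

$$\langle l,g^i(y(\varepsilon))-g^i(y(0))\rangle\le3\varepsilon^2+L|y(\varepsilon)-x(1)|=O(\varepsilon^2).$$

The derivative of $s\mapsto\langle l,g^i(y(s))\rangle$ is $\langle p_s(1),d_s(1)\rangle$. By the mean value theorem, there is $s\in(0,\varepsilon)$ with

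$$\langle p_s(1),d_s(1)\rangle\le O(\varepsilon).$$

On the other hand, (5), (2) and the Lipschitz bounds for $H$ and $r$ give

$$\frac{d}{dt}\langle p_s,d_s\rangle=\langle p_s,v(x,p_s)-r(t,x)\rangle\ge H(t,0,p_s)-2k|x||p_s|-\varepsilon^4k(1+|p_s|).$$

Integrating over $[0,1]$ and using (6), we obtain for this $s$

$$\int_0^1H(t,0,p_s(t))\,dt\le O(\varepsilon).\tag{7}$$

*Step 4. Passage to the limit.* Write $l_i,h_i,M_i,p^i$ for the objects $l,\ Dg^i(y(s)),\ M,\ p_s$ just obtained. They satisfy

$$p^i(t)=h_i^\top l_i+\int_t^1M_i(\tau)^\top p^i(\tau)\,d\tau,\tag{8}$$

with $|l_i|=1$, $|h_i|\le L$, $|M_i|\le k$ and $\|p^i\|\le Le^\kappa$. Along a subsequence, $l_i\to l$, $h_i\to h$, $M_i\to M$ weakly in $L^1$, and $p^i\to p$ uniformly. Then $|l|=1$, and passing to the limit in (8) gives $p(1)=h^\top l$ and $\dot p=-M^\top p$. Since $|y(s)|\le c\varepsilon_i$, property (D) gives $h\in\Lambda g(0)$.

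For each $\alpha>0$, the integrable functions with values in $\partial^\alpha_xr(t,0)$ a.e. form a closed convex subset of $L^1$. By (4) and (6), it contains $M_i$ for all large $i$, so it contains $M$. Taking $\alpha=1,\frac12,\frac13,\dots$ shows that $M(t)\in\partial_xr(t,0)$ a.e.

Finally, (7) gives $\int_0^1H(t,0,p(t))\,dt\le0$. The integrand is nonnegative because $0=r(t,0)\in\operatorname{co}F(t,0)$. Hence $H(t,0,p(t))=0$ a.e., which is condition 4 of Definition 2.4.1 in the translated coordinates. $\square$

## 4 Examples and Comments

The definition of an extremal in [12] requires $l\ne0$ and also calls the adjoint arc nontrivial. The latter cannot be understood as a further assertion that $p\not\equiv0$, since the theorem would then be false.

**Example 4.1.** Take $n=1$, $F(t,x)=[-1,1]$, $x_0=0$, $g_0(x)=x^2$ and $g_1(x)=x$. The arc $\bar x=0$ solves $\mathcal P$. The maximum condition reads $0=|p(t)|$, so $p\equiv0$ for every parametrization and every derivate container. Conditions 1–4 hold with $l=(1,0)^\top$ and $h=Dg(0)$.

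If every matrix in $\Lambda g(\bar x(1))$ has rank $m$, then $p(1)=h^\top l\neq0$, and the arc $p$ in Theorem 3.1 vanishes nowhere.

The proof treats $r$ and $g$ differently. Derivatives of $r$ may be averaged along a segment because Clarke's Jacobian is convex. Averaging derivatives of $g^i$ would give only $h\in\operatorname{co}\Lambda g(\bar x(1))$. The path $y$ allows Step 3 to select a single derivative $Dg^i(y(s))$, and so preserves the conclusion for nonconvex containers.

Theorem 3.1 does not require $\bar x\in S_F$. It therefore also applies to a relaxed control $\sigma$, through the selection $r(t,x)=\int_Uf(t,x,\omega)\,\sigma(t)(d\omega)$. Since $W$ may be arbitrarily small, the proof also allows $S_F$ in (1) to be replaced by its intersection with any uniform neighborhood of $\bar x$. Thus Corollary 3.1.2 holds for local minimizers in the uniform norm. The separate extension to state constraints stated in [12, Section 6] is not treated here.
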